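# Vicinal Training of Continuous Conditional GANs: Collapse Under Hard Vicinities and a Convergent Generator Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a *continuous conditional generative adversarial network* (CcGAN) learns the distribution of images given a regression label. The CcGAN discriminator pools images over a hard or a soft vicinity of each label, and existing error bounds suggest that the only cost is a bias proportional to the width of the vicinity. We show that, with unlimited data and capacity, the outcome is decided by the shape of the vicinity. (R1) For narrow vicinities, the real distribution is an asymptotically stable state of training if and only if the vicinity weights are positive definite. Gaussian weights qualify, and hard windows do not. (R2) Hard vicinities fail by a margin that does not shrink with the width. Suppose the window holds $m$ labels on each side. From almost every initialization, any limit of training has total variation error at least about $m/(2m+1)$, and at least about $m/(m+1)$ for data without ties. The second bound tends to one. We prove related results for kernel discriminators, for generators that move their samples, and for simultaneous gradient descent. (R3) A one-line change of the generator loss removes the failure. Training then converges globally to the real conditional distribution, without bias, for hard and soft vicinities of any width and for a continuum of labels.

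## 1 Introduction

*Continuous conditional generative adversarial networks* (CcGANs), introduced by Ding et al. [1], model the distribution of images given a real-valued label such as an age or an angle. Few training images carry any one label. The discriminator $D$ at a label $t$ is therefore shown real and fake images whose labels lie near $t$. The *hard vicinal discriminator loss* (HVDL) uses a window of half-width $\kappa$, and the *soft vicinal discriminator loss* (SVDL) uses Gaussian weights. The error bounds in [1] concern $D$ when the generator $G$ is fixed. They leave two questions about $G$:

**(Q1)** Does vicinal training recover the real conditional distribution, even in the limit of unlimited data and capacity that is used to justify ordinary GANs [2]?

**(Q2)** Which vicinities should be used?

A natural guess comes from kernel smoothing: the shape is unimportant, and the error vanishes with the width. This is how window estimators of conditional distributions behave [3], and vicinal learning continues to be analyzed as a trade-off between bias and variance [4]. For CcGAN the guess is false. The discriminator sees an *average* of the errors of $G$ over nearby labels, while $G$ applies the resulting correction at a *single* label. A window average reverses the sign of some oscillations in the label, and the correction then amplifies them.

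Local convergence results for GANs [5], [6] do not cover this situation, since there both players use the same fake distribution. Positive definiteness is a known stability condition in other fields. It governs Van Cittert's deconvolution method [7] and the clustering of competing species along a niche axis [8], [9]. We also borrow the strategy of describing almost all limits of multiplicative updates through their stable equilibria [10]. To our knowledge, neither the instability of CcGAN nor the size of the resulting error has been established before. The main difficulty is that the CcGAN dynamics has a non-symmetric Jacobian and no evident potential, and that all of its equilibria must be controlled, including those far from the data.

The results are as follows:

- We prove in Section 3 that positive definiteness is exactly the condition for stability of the real distribution, for narrow vicinities and the losses of [1].
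- In Section 4 we prove the main result. From almost every initialization, training with HVDL does not converge to any generator that is close to the data.
- We show in Section 5 that the instability persists under three other models of training. With a kernel discriminator the dichotomy is global and holds at every width.
- In Section 6 we give a *vicinal generator loss* and prove that it converges globally.

All proofs are in the Supplementary Material.

## 2 From Vicinal Losses to Training Dynamics

Until Section 6, the labels are $t\in\{1,\dots,N\}$, where $t$ stands for the normalized label $t/N$. They are equally likely, and $N$ is arbitrary. Images lie in a finite set $\mathcal X$ with $|\mathcal X|\ge2$, such as the set of all pixel arrays. The real and fake distributions at label $t$ are $p_t$ and $q_t$, and we assume $p_t(x)>0$.

**Definition 1.** A *vicinity* is a symmetric $N\times N$ matrix $w$ with nonnegative entries and positive diagonal. We write
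$$(wq)_t=\sum_y w(t,y)q_y,\qquad W_t=\sum_y w(t,y),\qquad (Vq)_t=(wq)_t/W_t .$$
The *hard vicinity* is $w(t,y)=\mathbb 1_{\{|t-y|\le m\}}$, with $1\le m\le N-2$ and $\kappa=m/N$. The *soft vicinity* is $w(t,y)=e^{-\nu(t-y)^2/N^2}$.

Let $\pi_t>0$ be the probability of the target label $t$. The population forms of the losses in [1, Eqs. (11)–(13)] are
$$\mathcal L(D)=-\sum_t\pi_t\Big(\mathbb E_{x\sim (Vp)_t}\log D(x,t)+\mathbb E_{x\sim (Vq)_t}\log(1-D(x,t))\Big),\tag{1}$$
$$\mathcal L(G)=-\sum_t\pi_t\,\mathbb E_{x\sim q_t}\log D(x,t).\tag{2}$$
Note that Eq. (1) contains $Vq$, whereas Eq. (2) contains $q$.

As in [2], we let the discriminator be optimal at every moment, so that $D=wp/(wp+wq)$. The cost of generating $x$ at label $t$ is then
$$f_t(x)=-\log D(x,t)=\log\Big(1+\frac{(wq)_t(x)}{(wp)_t(x)}\Big).\tag{3}$$
The generator is unrestricted and follows the natural gradient of Eq. (2), with $D$ held fixed. In training time $s$,
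$$\dot q_t(x)=-q_t(x)\big(f_t(x)-\langle q_t,f_t\rangle\big),\qquad \langle q_t,f_t\rangle=\sum_xq_t(x)f_t(x).\tag{4}$$
This is entropic mirror descent in continuous time (cf. [11]). "Almost every initialization" refers to Lebesgue measure on the product of the $N$ probability simplices.

We measure the error label by label, and we use two constants of the data:
$$\operatorname{Err}(q)=\frac1N\sum_t\operatorname{TV}(p_t,q_t),\qquad M=\sum_{t<N}\|p_{t+1}-p_t\|_1,\qquad \varepsilon=\max_x\bar p(x).$$
Here $\operatorname{TV}\in[0,1]$ is the total variation distance, and $\bar p=N^{-1}\sum_tp_t$ is the marginal distribution of the image. Under assumption (A2) of [1], $M$ is at most the constant $M^r$ of that assumption. The number $\varepsilon$ is the probability of the single most likely image.

## 3 Stability of the Real Distribution

The state $q=p$ is an equilibrium of Eq. (4) for every vicinity. To say when a vicinity is narrow, let $\hat p(x)=\max_tp_t(x)$ and
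$$\chi=\max_t\sum_x\hat p(x)\,\frac{\big(p_t(x)-(Vp)_t(x)\big)^2}{p_t(x)\,(Vp)_t(x)} .$$

**Theorem 1 (Stability dichotomy).** *Suppose that $\chi<1$, and let $w$ have $n_+$ positive and $n_-$ negative eigenvalues. The Jacobian of Eqs. (3)–(4) at $q=p$ has exactly $(|\mathcal X|-1)n_-$ eigenvalues with positive real part and $(|\mathcal X|-1)n_+$ with negative real part. Its other eigenvalues are zero. Moreover:*

1. *$p$ is asymptotically stable if and only if $w$ is positive definite, and it then attracts nearby states exponentially fast.*
2. *If $n_->0$, almost no initialization converges to $p$.*

*The soft vicinity is positive definite, and every hard vicinity has $n_->0$.*

**Remark 1 (The condition $\chi<1$).** Suppose that $|\log p_t-\log p_y|\le L|t-y|/N$. Since $\sum_x\hat p(x)\le1+M$, the hard vicinity has $\chi\le4(1+M)\sinh^2(L\kappa/2)$. Likewise, $\chi\to0$ for the soft vicinity as $\nu\to\infty$, uniformly in $N$.

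**Remark 2 (Choosing a vicinity).** A positive semidefinite matrix with unit diagonal satisfies $(w(t,z)-w(y,z))^2\le2-2w(t,y)$. Hence a weight profile that is continuous at distance zero and jumps elsewhere in the label range has $n_->0$ on fine grids. This includes the Gaussian truncated at $10^{-3}$ in [1, Algorithm 3], although its jump is small. The triangular weights $(m+1-|t-y|)_+$ have bounded support and are positive definite, because they form the Gram matrix of $N$ linearly independent shifted indicator vectors.

## 4 Error Bounds of $G$ Trained With HVDL

Instability of $p$ would be harmless if training settled at another state within $O(\kappa)$ of it. This section rules that out. No narrowness condition is needed.

One of the bounds uses a measure of ties between neighboring labels. For $\eta>0$, let
$$\tau(\eta)=\sup_{c\in\mathbb R^N}\ \bar p\Big\{x:\ \Big|\log\frac{(wp)_t(x)}{(wp)_y(x)}-(c_t-c_y)\Big|\le2\eta\ \text{ for some }0<|t-y|\le m\Big\}.$$
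It is small when none of these likelihood ratios concentrates near a single value.

**Theorem 2 (Collapse under HVDL).** *Let $w$ be a hard vicinity, and put $e=22N\varepsilon^{1/3}$. For almost every initialization, either the solution of Eqs. (3)–(4) does not converge, or its limit $q$ satisfies both*
$$\operatorname{Err}(q)\ \ge\ \frac{m}{2m+1}-2\kappa(M+1)-e\tag{5}$$
*and, for every $\eta\in(0,1/2]$,*
$$\operatorname{Err}(q)\ \ge\ \frac{m}{m+1}-2\kappa(M+1)-\tau(\eta)-\frac{(2m+2)e}{\eta}.\tag{6}$$

**Remark 3 (Illustration of Theorem 2).** The term $e$ is negligible when no single image is likely. For $N=1000$ and $\varepsilon\le2^{-100}$, it is below $10^{-5}$. The leading term of Eq. (5) is at least $1/3$ and approaches $1/2$ as $m$ grows. For fixed $m$, a smaller $\kappa$ only reduces the correction $2\kappa(M+1)$, so narrowing the vicinity does not help. There is no conflict with the bounds in [1], which assume a fixed generator that varies slowly with the label.

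**Remark 4 (The error can approach one).** Let $\xi_1,\dots,\xi_n$ be equally spaced from $-1$ to $1$. Put $p_t(x)=(1+t\xi_x/(2N))/n$, with $N\ge2m+1$. Then $M\le1/2$ and $\varepsilon\le2/n$. Each log-ratio in the definition of $\tau$ is a function of $\xi_x$ with nonvanishing derivative, so $\tau(\eta)\le C_N(\eta+1/n)$. With $\eta=n^{-1/6}$ and $n\to\infty$, Eq. (6) gives
$$\operatorname{Err}(q)\ge \frac m{m+1}-3\kappa-o(1).$$
For $N=m^2$ and large $m$, the vicinity is arbitrarily narrow. Yet the limiting generator is nearly singular to the real distribution at most labels.

The proof also describes the collapse. At a stable state, apart from a small amount of mass, each image is generated only on clusters of labels separated by gaps of at least $m$ labels. Without ties, each cluster shrinks to one label.

## 5 Other Discriminators and Generators

This section shows that the instability is not an artifact of the optimal discriminator or of the natural gradient.

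### 5.1 Kernel Discriminators

Let $K$ be a positive definite matrix indexed by $\mathcal X$. We replace Eq. (3) by the vicinal form of the maximum mean discrepancy witness [12]:
$$f_t=K\,(V(q-p))_t .\tag{7}$$

**Theorem 3 (Global dichotomy).** *For any data and any vicinity, every solution of Eqs. (4) and (7) converges. Moreover:*

1. *All solutions with a strictly positive initialization converge to $p$ if and only if $w$ is positive definite.*
2. *If $w$ has a negative eigenvalue, almost no solution converges to $p$.*
3. *For a hard vicinity and almost every initialization, the limit $q$ has the following property. For any images $x\ne x'$, at least $m$ of any $2m+1$ consecutive labels have $q_t(x)q_t(x')=0$.*

Part 3 needs no condition on $\varepsilon$, so $\mathcal X$ may be a small set of visually distinct modes. If two modes have probability at least $\alpha$ at every label, then $\operatorname{Err}(q)\ge\alpha\,(m/(2m+1)-\kappa)$.

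**Remark 5 (Shared weights).** Let $q=q(\Theta)$ be any smooth network, trained by gradient descent on $\sum_tW_t\langle q_t,f_t\rangle$ with $f$ from Eq. (7) held fixed. This is gradient descent on
$$\mathcal E(q)=\tfrac12\langle q-p,(w\otimes K)(q-p)\rangle .$$
At a parameter with $q(\Theta)=p$, the Hessian is $(\partial_\Theta q)^\top(w\otimes K)\,\partial_\Theta q$. The parameter is therefore linearly unstable exactly when the network can move in a direction where $w\otimes K$ is negative. A label embedding that is too smooth to oscillate on the scale $\kappa$ may have no such direction. This is a possible explanation for the good results of HVDL in [1].

### 5.2 Generators That Move Their Samples

Backpropagation moves each fake image along $\nabla_x\log D$. Let the images lie on a flat torus, let the $p_t$ be smooth positive densities, and replace sums over $x$ by integrals. With $f$ from Eq. (3), the dynamics and its linearization at a state $q$ are
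$$\partial_sq_t=\operatorname{div}(q_t\nabla f_t),\qquad (\mathsf Lu)_t=\operatorname{div}(u_t\nabla f_t)+\operatorname{div}\Big(q_t\nabla\frac{(wu)_t}{(wp+wq)_t}\Big).$$

We call $q$ *piecewise smooth* if there is an open set $\Omega$ of full measure on which $q$ is smooth and $S_x=\{t:q_t(x)>0\}$ is locally constant. A perturbation $u\in C_c^\infty(\Omega;\mathbb R^N)$ is *admissible* if each $u_t$ has integral zero and vanishes where $q_t$ does. We call $q$ *well posed* if there are constants $C,z_0$ such that
$$z\|u\|_2\le C\|(z-\mathsf L)u\|_2\quad\text{for all }z\ge z_0\text{ and all admissible }u.$$
By the Hille–Yosida theorem, this is necessary for the linearized equation to define a strongly continuous semigroup on $L^2$. It is much weaker than stability.

**Theorem 4 (Transport dynamics).** *The real distribution is well posed if $w$ is positive definite, and it is not if $w$ has a negative eigenvalue. For a hard vicinity, every piecewise smooth, well posed state satisfies*
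$$\operatorname{Err}(q)\ge \frac m{2m+1}-2\kappa(M+1).$$
*Suppose also that $\nabla f_t=0$ wherever $q_t>0$ in $\Omega$, and that no ratio $(wp)_t/(wp)_y$ with $t\ne y$ is constant on a nonempty open set. Then $m/(2m+1)$ can be replaced by $m/(m+1)$.*

### 5.3 Simultaneous Gradient Descent

Let the generator be $G(z,\theta_t)$, and let $D(x,t)=\operatorname{sigmoid}\langle\psi_t,\phi(x)\rangle$ be a projection discriminator [13]. The trained parameters are the label embeddings $\theta_t$ and $\psi_t$. We assume that $\phi(G(z,\theta))$ and its first three derivatives in $\theta$ are bounded. Real images at label $t$ have the law of $G(z,\theta^*(t/N))$, where $\theta^*$ is continuous on $[0,1]$. Each embedding descends its own term of Eq. (1) or Eq. (2), with a learning rate ratio $\gamma>0$:
$$\dot\theta_t=\nabla_{\theta_t}\mathbb E_z\log D(G(z,\theta_t),t),\qquad \dot\psi_t=\gamma\big(\mathbb E_{(Vp)_t}[(1-D)\phi]-\mathbb E_{(Vq)_t}[D\phi]\big).$$

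**Theorem 5 (Instability at all learning rates).** *Fix $m\ge1$ and $\gamma>0$. Suppose that $\partial_\theta\mathbb E_z\phi(G(z,\theta))$ is nonzero somewhere on the curve $\theta^*$. There is $c>0$ such that, for the hard vicinity and all large $N$, the Jacobian at the equilibrium $(\theta^*,0)$ has an eigenvalue with real part at least $c$.*

A fixed $m$ corresponds to the rule of thumb in [1], which sets $\kappa$ to a small multiple of the label spacing.

## 6 A Vicinal Generator Loss

The failure comes from the mismatch between Eqs. (1) and (2). We therefore train $G$ on the same fake pairs as $D$:
$$\mathcal L^{\mathrm{V}}(G)=-\mathbb E_{t\sim\pi}\,\mathbb E_{y\sim V(t,\cdot)}\,\mathbb E_z\log D(G(z,y),t).\tag{8}$$
In an implementation, the generator step draws $y$ from the vicinity of $t$, as the discriminator step already does. Passing fake samples through the same channel as real ones is the idea of AmbientGAN [14] and of GANs for noisy class labels [15]. The point here is that it gives convergence label by label, even when inverting $V$ is an ill-posed problem.

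We now allow labels and images in arbitrary standard Borel spaces. Densities are taken with respect to a probability measure $dx$. Let $V$ be a Markov kernel, and define the label law $\lambda$ and the reverse kernel $V^*$ by $\pi(dt)V(t,dy)=\lambda(dy)V^*(y,dt)$. With the optimal discriminator, the natural gradient flow of Eq. (8) is
$$\dot q_y=-q_y\big(h_y-\langle q_y,h_y\rangle\big),\qquad h=V^*\log\Big(1+\frac{Vq}{Vp}\Big).\tag{9}$$

**Theorem 6 (Global convergence without bias).** *Suppose that $V:L^1(\lambda)\to L^1(\pi)$ is injective, and that $\log p$ and $\log q(0)$ are bounded. Then Eq. (9) has a solution for all $s\ge0$, and*
$$\int\operatorname{KL}\big(p_y\,\|\,q_y(s)\big)\,\lambda(dy)\ \text{ decreases to }0\ \text{ as }s\to\infty.$$
*Injectivity holds for labels in $[0,1]$ and $V(t,dy)\propto w(t,y)\,dy$ in both of the following cases:*

1. *$w(t,y)=\mathbb 1_{\{|t-y|\le\kappa\}}$ with any $\kappa>0$, and $\pi$ has a positive density on $(-\kappa,1+\kappa)$.*
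2. *$w(t,y)=e^{-\nu(t-y)^2}$ with any $\nu>0$, and $\pi$ has a positive density on an interval.*

The Gaussian label noise of [1] already produces target labels beyond the ends of $[0,1]$, as the first case requires.

## 7 Conclusion

We have answered **(Q1)** and **(Q2)** in the limit of unlimited data and capacity. With the original generator loss, a narrow vicinity makes the real distribution stable exactly when it is positive definite. A hard vicinity leaves an error of constant order in almost every limit of training. With the vicinal generator loss, hard and soft vicinities both recover the real distribution at any width.

Three matters remain open. For the cross-entropy discriminator and the original generator loss, we prove only local convergence under soft vicinities. Theorem 2 does not bound the error along trajectories that never converge. Finally, we have not studied finite samples or run experiments.

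# Supplementary Material

## S.1 Auxiliary Lemmas

At an equilibrium $q$ of Eq. (4), each $f_t$ is constant on the support of $q_t$. Let $U_q$ be the space of arrays $u_t(x)$ that vanish wherever $q_t(x)=0$. Let $T_q\subset U_q$ consist of those with $\sum_xu_t(x)=0$ for every $t$. Put $C_t=\operatorname{diag}(q_t)-q_tq_t^\top$, and define $J$ on $U_q$ by
$$(Ju)_t=-C_t\,(\partial f(q)[u])_t ,$$
where $\partial f(q)[u]$ is the derivative of Eq. (3) or Eq. (7) in the direction $u$. We call $q$ *linearly stable* if no eigenvalue of $J$ has positive real part.

**Lemma S.1.** *The Jacobian of Eq. (4) at an equilibrium $q$ agrees with $J$ on $T_q$. For almost every initialization, the solution either does not converge or converges to a linearly stable equilibrium.*

*Proof.* Differentiate Eq. (4) in a direction $u\in T_q$. The terms $u_t(f_t-\langle q_t,f_t\rangle)$ and $q_t\langle u_t,f_t\rangle$ vanish, because $f_t$ is constant on the support. What remains is $Ju$. Since $J$ maps $U_q$ into $T_q$, every nonzero eigenvalue of $J$ is an eigenvalue of the Jacobian.

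Extend the vector field smoothly, with compact support, to the affine hull of the product of simplices. Its time-one map is a diffeomorphism. For such a map, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set [16, Theorem 2]. Finally, the limit of a convergent solution is an equilibrium. ∎

The next lemma follows an argument of Kahan [17].

**Lemma S.2.** *Let $J_0$ be real symmetric, and suppose that no eigenvalue of $J_0+R$ has positive real part. Then the squares of the positive eigenvalues of $J_0$ sum to at most $2\|R\|_F^2$.*

*Proof.* Choose a complex orthonormal basis in which $J_0+R$ is upper triangular. Let $\Lambda\preceq0$ be the real part of its diagonal. The matrix $J_0-\Lambda$ is Hermitian. Its strictly lower part is that of $-R$, and its diagonal is the real part of the diagonal of $-R$. Hence $\|J_0-\Lambda\|_F^2\le2\|R\|_F^2$.

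If $v_i$ are orthonormal eigenvectors of $J_0$ with eigenvalues $\mu_i>0$, then $\mu_i\le v_i^*(J_0-\Lambda)v_i$. Therefore $\sum_i\mu_i^2\le\|J_0-\Lambda\|_F^2$. ∎

We call a set $S$ of labels *clustered* if the relation $|t-y|\le m$ is transitive on $S$.

**Lemma S.3.** *Let $w$ be the hard vicinity.*

1. *If $S$ is not clustered, there is a vector $c$ supported on $S$ with $\|c\|^2=4$ and $c^\top wc=-4(\sqrt2-1)$.*
2. *If $S$ is clustered, any $2m+1$ consecutive labels contain at most $m+1$ elements of $S$.*

*Proof.* In the first case, $S$ contains $t_1,t_2,t_3$ with $w(t_1,t_2)=w(t_2,t_3)=1$ and $w(t_1,t_3)=0$. Take $c=(1,-\sqrt2,1)$ on these labels.

In the second case, each equivalence class has at most $m+1$ elements. Consecutive classes are separated by at least $m$ labels outside $S$. An interval of labels either meets at most one class or contains such a gap. ∎

**Lemma S.4.** *Let $k\le m+1$ and $l\le2m+1$. Suppose that, for each $x$, the set $S_x$ has at most $k$ elements among any $l$ consecutive labels. Then*
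$$\frac1N\sum_x\sum_{t\in S_x}p_t(x)\le\frac kl+2\kappa(M+1).$$
*The same holds for densities, with integrals over $x$.*

*Proof.* Split the labels into intervals of length $l$, leaving at most $2m$ labels over. On an interval $I$, each $p_t(x)$ is at most the mean of $p_\cdot(x)$ over $I$ plus its oscillation over $I$. Thus
$$\sum_{t\in S_x\cap I}p_t(x)\le\frac kl\sum_{t\in I}p_t(x)+k\operatorname{osc}_Ip_\cdot(x).$$
The oscillations sum to at most $M$ over all $x$ and $I$. The leftover labels contribute at most $2m$. Divide by $N$ and use $k\le2m$. ∎

## S.2 Proof of Theorem 1

Equip $T_p$ with the inner product
$$(u,v)=\sum_tW_t\sum_x\frac{u_t(x)v_t(x)}{\hat p(x)} .$$
The operator $V$ preserves $T_p$ and is self-adjoint there. It has $(|\mathcal X|-1)n_+$ positive and $(|\mathcal X|-1)n_-$ negative eigenvalues. Put $b=p/Vp$. At $q=p$ we have $\partial f[u]=Vu/(2Vp)$, so
$$J=-\tfrac12AV,\qquad (Av)_t=b_tv_t-p_t\sum_xb_t(x)v_t(x).$$

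We claim that $(v,Av)>0$ for every nonzero $v\in T_p$. Fix $t$, and put $Z=\sum_xb_tv_t^2/\hat p$. Since $v_t$ sums to zero,
$$\sum_x\frac{v_t(Av)_t}{\hat p}=Z-\Big(\sum_x\frac{p_tv_t}{\hat p}\Big)\Big(\sum_x(b_t-1)v_t\Big).$$
By Cauchy–Schwarz, the square of the first bracket is at most $Z\sum_xp_t(Vp)_t/\hat p\le Z$. The square of the second is at most $Z\sum_x\hat p\,(b_t-1)^2/b_t\le\chi Z$. The whole expression is therefore at least $(1-\sqrt\chi)Z$, which proves the claim.

Decompose $T_p=\operatorname{ran}V\oplus\ker V$. Let $A_1$ and $V_1$ be the compressions of $A$ and $V$ to $\operatorname{ran}V$. Then $J$ is block triangular, with diagonal blocks $-\frac12A_1V_1$ and $0$. Moreover,
$$V_1(A_1V_1)+(A_1V_1)^*V_1=V_1(A_1+A_1^*)V_1\succ0.$$
The inertia theorem [18] states that if $H$ is Hermitian and $HB+B^*H\succ0$, then $B$ and $H$ have equally many eigenvalues in each open half-plane and none on the imaginary axis. This gives the eigenvalue count.

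If $w$ is positive definite, all eigenvalues have negative real part, so $p$ is exponentially stable. If $n_->0$, then $p$ is unstable and Lemma S.1 applies. If $w$ is singular, then $p+u$ is an equilibrium for all small $u\in\ker V$, so $p$ is not asymptotically stable.

Gaussian matrices on distinct points are positive definite. For the hard vicinity, the set $\{1,2,m+2\}$ is not clustered, so Lemma S.3 gives $n_->0$. ∎

## S.3 Proof of Theorem 2

By Lemma S.1, it suffices to prove both bounds for a linearly stable equilibrium $q$. Put
$$a_t(x)=\frac{q_t(x)}{(wp+wq)_t(x)},\qquad \sigma(x)^2=\sum_t\big(p_t(x)+q_t(x)\big).$$
If $t$ belongs to an interval $I$ of at most $m+1$ labels, then $(wq)_t\ge\sum_{y\in I}q_y$. Hence $\sum_{t\in I}a_t(x)\le1$. It follows that
$$a_t(x)\le1,\qquad (wa)_t(x)\le2,\qquad\sum_ta_t(x)\le\frac{2N}{m+1}.\tag{S.1}$$

**Step 1: The Jacobian is close to a symmetric matrix that acts on each image separately.** We have
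$$(Ju)_t(x)=-a_t(x)(wu)_t(x)+q_t(x)\sum_{x'}a_t(x')(wu)_t(x').$$
On $U_q$, substitute $u_t(x)=\sigma(x)\sqrt{a_t(x)}\,v_t(x)$. In the coordinates $v$, the operator is $J_0+R$. The matrix $J_0$ is symmetric and block diagonal over images, and its block at $x$ has entries $-\sqrt{a_t(x)}\,w(t,y)\sqrt{a_y(x)}$. The entries of $R$ are
$$R_{(t,x),(y,x')}=\frac{q_t(x)}{\sigma(x)\sqrt{a_t(x)}}\;a_t(x')\,w(t,y)\,\sigma(x')\sqrt{a_y(x')} .$$
Since $w$ takes only the values $0$ and $1$,
$$\|R\|_F^2=\sum_t\Big(\sum_xq_t(x)\frac{(wp+wq)_t(x)}{\sigma(x)^2}\Big)\Big(\sum_{x'}\sigma(x')^2a_t(x')^2(wa)_t(x')\Big).$$
The first bracket is at most $1$. Eq. (S.1) and $\sum_x\sigma(x)^2=2N$ now give
$$\|R\|_F^2\le\frac{8N^2}{m+1}.\tag{S.2}$$
This bound does not depend on the number of images.

**Step 2: Most images occupy a clustered set of labels.** Put $\delta=(47N^2\varepsilon/(m+1)^2)^{1/3}$. Call a pair $(t,x)$ *heavy* if $a_t(x)\ge\delta$, and *light* otherwise. Let $S_x$ be the set of labels that are heavy for $x$. Call $x$ *good* if $S_x$ is clustered, and *bad* otherwise.

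For a bad image, take $c$ from Lemma S.3 and put $v_t=c_t/\sqrt{a_t(x)}$. Then $\|v\|^2\le4/\delta$, and the quadratic form of the block at $x$ takes the value $4(\sqrt2-1)$ at $v$. This block therefore has an eigenvalue of at least $(\sqrt2-1)\delta$. By Lemma S.2 and Eq. (S.2), the number of bad images is at most
$$\frac{16N^2}{(\sqrt2-1)^2(m+1)\delta^2}\le\frac{94N^2}{(m+1)\delta^2}.$$
Each has $\bar p$-mass at most $\varepsilon$, so together they have $\bar p$-mass at most $2(m+1)\delta$.

The light pairs satisfy
$$\frac1N\sum_{(t,x)\text{ light}}q_t(x)\le\frac\delta N\sum_{t,x}(wp+wq)_t(x)\le4(m+1)\delta .\tag{S.3}$$
These two exceptional masses add up to at most
$$6(m+1)\delta=6\big(47(m+1)N^2\varepsilon\big)^{1/3}\le e.$$

**Step 3: Proof of Eq. (5).** We have
$$1-\operatorname{Err}(q)=\frac1N\sum_{t,x}\min\{p_t(x),q_t(x)\}.\tag{S.4}$$
Bound the minimum by $q_t(x)$ on light pairs and by $p_t(x)$ on all other pairs. Light pairs and bad images contribute at most $e$. By Lemma S.3, and Lemma S.4 with $(k,l)=(m+1,2m+1)$, the heavy pairs of good images contribute at most $\frac{m+1}{2m+1}+2\kappa(M+1)$. This proves Eq. (5).

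**Step 4: Proof of Eq. (6).** Let $\ell_t(x)$ be the part of the sum $(wq)_t(x)$ that comes from light pairs. Call $(t,x)$ *clean* if $\ell_t(x)\le\eta\,(wq)_t(x)$. A pair that is not clean has $q_t(x)\le(wq)_t(x)<\ell_t(x)/\eta$. Each light pair enters at most $2m+1$ of the sums $\ell_t(x)$. By Eq. (S.3), the pairs that are not clean contribute at most $(2m+1)e/\eta$ to Eq. (S.4).

Since $q$ is an equilibrium, there are constants $\rho_t>0$ with $(wq)_t=\rho_t(wp)_t$ on the support of $q_t$. Let $x$ be good. Suppose that $(t,x)$ and $(y,x)$ are heavy and clean, with $0<|t-y|\le m$. By transitivity, the windows of $t$ and $y$ contain the same elements of $S_x$. Let $\beta>0$ be the sum of $q_\cdot(x)$ over those elements. Both $(wq)_t(x)$ and $(wq)_y(x)$ lie in $[\beta,\beta/(1-\eta)]$, so
$$\Big|\log\frac{(wp)_t(x)}{(wp)_y(x)}+\log\rho_t-\log\rho_y\Big|\le-\log(1-\eta)\le2\eta .$$
The images for which this happens have $\bar p$-mass at most $\tau(\eta)$.

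For every other good image, the labels that are heavy and clean lie more than $m$ apart. By Lemma S.4 with $(k,l)=(1,m+1)$, these pairs contribute at most $\frac1{m+1}+2\kappa(M+1)$. Adding all contributions, and using $e+(2m+1)e/\eta\le(2m+2)e/\eta$, proves Eq. (6). ∎

## S.4 Proof of Theorem 3

Let $\mathcal E$ be as in Remark 5, so that $\partial\mathcal E/\partial q_t=W_tf_t$. In the variables $z_t=\sqrt{q_t}$, Eq. (4) reads
$$\dot z_t=-\tfrac12z_t\big(f_t-\langle q_t,f_t\rangle\big).$$
This is the gradient flow of the polynomial $\mathcal E(z^2)$ on a product of unit spheres with the metric $\sum_t4W_t|dz_t|^2$. Every trajectory of an analytic gradient flow on a compact analytic manifold converges [19].

For a positive initialization, Eq. (4) gives
$$\frac d{ds}\sum_tW_t\operatorname{KL}(p_t\|q_t)=\sum_tW_t\langle p_t-q_t,f_t\rangle=-2\mathcal E(q).$$
If $w$ is positive definite, then $\mathcal E$ is nonnegative and hence integrable in $s$. The limit therefore has $\mathcal E=0$ and equals $p$. If $w$ is singular, there are positive equilibria other than $p$, as in Section S.2.

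At any equilibrium, $J=-P(w\otimes K)$, where $P=\operatorname{diag}(C_t/W_t)$ is positive semidefinite with range $T_q$. The nonzero eigenvalues of $J$ are those of $-P^{1/2}(w\otimes K)P^{1/2}$. Linear stability thus forces $w\otimes K$ to be positive semidefinite on $T_q$.

Test this on $u_t=c_t(\delta_x-\delta_{x'})$, where $\delta_x$ is the point mass at $x$. It follows that $w$ is positive semidefinite on the set $\{t:q_t(x)q_t(x')>0\}$. For $q=p$ this set contains all labels, so Lemma S.1 gives part 2 and completes part 1. For a hard vicinity, Lemmas S.1 and S.3 give part 3. ∎

## S.5 Proof of Theorem 4

Put $a=q/(wp+wq)$ and $A(x)=\operatorname{diag}(a(x))\,w$. On $\Omega$, $\mathsf Lu$ equals $A(x)\Delta u$ plus terms of order at most one.

Suppose that $w$ is positive definite and $q=p$. Then $a$ is bounded below, and integration by parts gives
$$\sum_t\int(wu)_t(\mathsf Lu)_t\le-\sum_t\int a_t|\nabla(wu)_t|^2+C_1\|u\|_2\|\nabla wu\|_2\le C_2\|u\|_2^2 .$$
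Pairing $(z-\mathsf L)u$ with $wu$ now shows that $p$ is well posed.

Next, suppose that $w$ is not positive semidefinite on $S_{x_0}$ for some $x_0\in\Omega$. Then $A(x_0)v=-\mu v$ for some $\mu>0$ and some real unit vector $v$ supported on $S_{x_0}$. Given $\eta>0$, choose a nonzero smooth bump $\zeta$ on a ball around $x_0$ in $\Omega$ where $S_x$ is constant and $\|A(x)-A(x_0)\|\le\eta$. In local coordinates, the perturbation
$$u=\xi^{-1}\partial_1\big(\zeta(x)\sin(\xi x_1)\big)\,v$$
is admissible. As $\xi\to\infty$, it satisfies
$$\|(\mu\xi^2-\mathsf L)u\|_2\le\big(\eta\xi^2+O(\xi)\big)\|u\|_2 .$$
Since $\eta$ is arbitrary, $q$ is not well posed. Taking $q=p$ completes the first assertion.

For a hard vicinity and a well posed state, every $S_x$ with $x\in\Omega$ is therefore clustered. Lemmas S.3 and S.4 and Eq. (S.4) give the first error bound.

Under the additional hypotheses, suppose that $t,y\in S_x$ with $0<|t-y|\le m$. Transitivity gives $(wq)_t=(wq)_y$ near $x$. Since $f_t$ and $f_y$ are constant near $x$, so is $(wp)_t/(wp)_y$, which is excluded. Lemma S.4 with $(k,l)=(1,m+1)$ gives the second bound. ∎

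## S.6 Proof of Theorem 5

For $y\in[0,1]$, define the following continuous functions, evaluated at $\theta=\theta^*(y)$:
$$B(y)=\tfrac12\partial_\theta\mathbb E_z\phi(G(z,\theta)),\qquad H(y)=\tfrac12\mathbb E_z\big[\phi(G(z,\theta))\phi(G(z,\theta))^\top\big]\succeq0 .$$
Write $B_t$ and $H_t$ for their values at $t/N$. With $u=\theta-\theta^*$, the linearized system is
$$\dot u_t=B_t^\top\psi_t,\qquad\dot\psi_t=-\gamma\,(V(Bu))_t-\gamma\,(VH)_t\,\psi_t .$$
Call its matrix $J_N$, and let $d=\dim\theta_t+\dim\psi_t$. Freezing the coefficients at $y$ gives a translation-invariant operator on $\mathbb Z$ with symbol
$$J(y,\omega)=\begin{pmatrix}0&B(y)^\top\\-\gamma\mu(\omega)B(y)&-\gamma H(y)\end{pmatrix},\qquad\mu(\omega)=\frac1{2m+1}\sum_{|j|\le m}\cos j\omega .$$

**The spectrum of the symbol.** If $\mu>0$, rescaling $\psi$ by $\sqrt{\gamma\mu}$ makes the off-diagonal part skew-symmetric, so all eigenvalues have nonpositive real part. The same holds for $\mu=0$, where the matrix is block triangular.

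If $\mu<0$, rescaling by $\sqrt{\gamma|\mu|}$ makes the matrix symmetric, so its eigenvalues are real. One of them is positive when $B(y)\ne0$, because a negative semidefinite matrix with a zero diagonal block has zero off-diagonal blocks. The function $\mu$ does take negative values. Hence there is $c>0$ such that $J(y,\omega)$ has a real eigenvalue of at least $2c$ on a set of positive measure.

**Passing to $J_N$.** For a fixed $k$, the diagonal block of $J_N^k$ at $t$ involves only labels within distance $(k+1)m$ of $t$. Away from the ends, uniform continuity shows that it differs by $o(1)$ from $\frac1{2\pi}\int_{-\pi}^\pi J(t/N,\omega)^k\,d\omega$. The matrices $J_N$ are uniformly bounded in the maximum row-sum norm. Summing the exponential series therefore gives, for every $T>0$,
$$\lim_{N\to\infty}\frac1N\operatorname{tr}e^{TJ_N}=\frac1{2\pi}\int_0^1\!\!\int_{-\pi}^{\pi}\operatorname{tr}e^{TJ(y,\omega)}\,d\omega\,dy\ \ge\ c_0e^{2cT}-d,$$
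where $c_0>0$ does not depend on $T$. The inequality uses the fact that all eigenvalues of the symbol in the open right half-plane are real.

If all eigenvalues of $J_N$ had real part below $c$ for infinitely many $N$, the limit would be at most $de^{cT}$. This is impossible for large $T$. ∎

## S.7 Proof of Theorem 6

Write $q_y=e^{\ell_y}/\int e^{\ell_y}dx$ and solve $\dot\ell=-h$ in the space of bounded measurable functions. The right-hand side is locally Lipschitz, and $\|h\|_\infty\le2\|\ell\|_\infty+\text{const}$. A global solution therefore exists, and all differentiations below are justified.

**Two decreasing quantities.** Put
$$r(s)=\frac{Vq(s)}{Vp},\qquad g(r)=\log\frac{1+r}2,\qquad\varphi(r)=\int_1^rg .$$
Adding a constant to $h$ does not change Eq. (9), so we take $h=V^*g(r)$. Let $\mathbb E$ denote integration against the probability measure $\pi(dt)\,(Vp)_t(x)\,dx$. Write $\operatorname{KL}$ for the divergence averaged over $\lambda$. Define $F(s)=\mathbb E\varphi(r(s))$ and $I(s)=\operatorname{KL}(p\|q(s))$. Since $V^*$ is the adjoint of $V$, and $\varphi$ is convex with $\varphi(1)=0$,
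$$F'=-\int\operatorname{Var}_{q_y}(h_y)\,\lambda(dy)\le0,\qquad I'=-\mathbb E[(r-1)g(r)]\le-F .\tag{S.5}$$
Thus $F$ decreases to zero, and $I$ decreases to a limit $I_\infty\ge0$.

**A pointwise inequality.** We have $\varphi(r)\ge c\min\{(r-1)^2,|r-1|\}$ and $g(r)^2\le C\varphi(r)$ on $[0,\infty)$, with absolute constants. This follows by inspecting $r\to1$ and $r\to\infty$. After enlarging $C$,
$$-(r_1-1)g(r_2)\le C\big(\varphi(r_1)+\varphi(r_2)\big)\qquad(r_1,r_2\ge0).\tag{S.6}$$
Indeed, for $r_1\le2$ the left side is at most $(r_1-1)^2+g(r_2)^2$. For $r_1>2$ it is at most $(r_1-1)\log2$.

**Strong convergence.** We adapt the Cauchy-sequence argument for the Landweber iteration [20]. For $s<s'$,
$$\begin{aligned}\operatorname{KL}(q(s')\|q(s))&=I(s)-I(s')+\iint\big(q(s')-p\big)\log\frac{q(s')}{q(s)}\,dx\,d\lambda\\&=I(s)-I(s')-\int_s^{s'}\mathbb E\big[(r(s')-1)\,g(r(v))\big]\,dv .\end{aligned}$$
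The normalizing terms of Eq. (9) drop out because $q_y(s')-p_y$ has integral zero. By Eq. (S.6) and the monotonicity of $F$, the last term, with its minus sign, is at most $2C\int_s^{s'}F$. Eq. (S.5) then gives
$$\operatorname{KL}(q(s')\|q(s))\le(1+2C)\big(I(s)-I_\infty\big).\tag{S.7}$$

By Pinsker's inequality, $q(s)$ converges in $L^1(\lambda\otimes dx)$ to some $q_\infty$. Since $F\to0$, we have $\mathbb E|r-1|\to0$, and hence $Vq_\infty=Vp$. Injectivity, applied for almost every $x$, gives $q_\infty=p$. Letting $s'\to\infty$ in Eq. (S.7) and using lower semicontinuity, we obtain
$$I(s)\le(1+2C)\big(I(s)-I_\infty\big)\longrightarrow0 .$$

**Injectivity.** In both cases $\lambda$ has a density bounded below on $[0,1]$. A function $u\in L^1(\lambda)$ is therefore Lebesgue integrable, and we extend it by zero. Suppose that $Vu=0$.

For the hard vicinity, the continuous primitive $U(y)=\int_{-\infty}^yu$ satisfies $U(t+\kappa)=U(t-\kappa)$ for all $t\in(-\kappa,1+\kappa)$. Since $U=0$ on $(-\infty,0]$, steps of length $2\kappa$ give $U=0$ on $[0,1]$.

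For the soft vicinity, the convolution of $u$ with a Gaussian is analytic and vanishes on an interval, so it vanishes everywhere. The Fourier transform of a Gaussian has no zeros, and hence $u=0$. ∎
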